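# Exact non-identifiability of the Kinetic Ising Model from a bounded number of spins per time step

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the graph of a stationary Kinetic Ising Model can always be inferred when only a few spins are seen at a time. For every $M$ we construct finite networks with different graphs that generate exactly the same data for any observer limited to $M$ spins per time step. The observer may choose the spins adaptively and record forever. The concealed part of the graph is an arbitrary pattern of links from leader spins to groups of followers, and one complete configuration reveals it with high probability. The fields and the Euclidean norms of the rows of the coupling matrix can be arbitrarily small. Consequently, when spins are observed with probability $p\to0$, no fixed power of $1/p$ bounds the time needed to tell two given networks apart. The worst-case exponent lies between $d^{1/3-o(1)}$ and $d+1$ for in-degree $d$, while it is at most $2$ for symmetric couplings. The networks are purpose-built and very large, and the results do not concern typical random couplings.

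## I. Introduction

Ising-like models are a standard way of turning binary data into a network of interactions. For time series the usual choice is the Kinetic Ising Model [1], whose couplings need not be symmetric and can be read as lead-lag relations between neurons or traders. For large networks with independent random couplings, Mean Field theory recovers them from equal-time and delayed pair correlations [2].

Real records are incomplete. Dunn and Roudi [3] treated spins that are never seen. Campajola, Lillo and Tantari [4] let the observed set change at every step and proposed an algorithm of Expectation-Maximization type. In their simulations spin $i$ is seen with probability $p_i$. The error on $J_{ij}$ decreases with $p_ip_j$, and making the couplings symmetric has little effect at moderate interaction strength. Soudry et al. [5] similarly found that the required duration scales as $p^{-2}$, and concluded that recording few units at a time is not a fundamental barrier (see also [6]). This suggests that a better algorithm might handle every network, provided all pairs are seen often enough.

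Rigorous guarantees have been obtained for equilibrium Ising models [7] and for weakly coupled autoregressive networks with missed events [8]. On the negative side, equal-time pair correlations do not determine asymmetric couplings [9], but this obstruction concerns snapshots without time ordering. The closest lower bounds we know are for regression with missing covariates [10–12]. There a change in the coefficients is concealed by a change in the law of the covariates, which can be chosen freely. A Kinetic Ising Model offers no such freedom, because the inputs of a spin are generated by the network itself and every spin that generates them can be observed.

We show that exact concealment is nevertheless possible. Our networks measure their own couplings and feed back a compensation, in such a way that neither operation is visible through $M$ spins per step. The resulting identity of laws covers correlations of any total order and any delay, as long as at most $M$ of their spins are simultaneous. To our knowledge no such example was known.

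The compensation is a form of moment matching, as in [10–12]. The concealed computation adapts the private circuits of Ishai, Sahai and Wagner [13] and the pairwise pads of Chaum [14]. We also use Bernstein polynomials as in Bernoulli factories [15], and the ability of logistic units to emulate Boolean circuits [16]. The main difficulty is that every spin is noisy and the observer can detect some of the errors, so the compensation must stay exact conditionally on them.

Section II states the results and builds the networks. Section III proves the results by testing the construction against different observers, and Section IV concludes. The technical lemmas are proved in the appendices.

## II. Limits of the Inverse Problem with missing values

The model is the Markov chain on $y\in\{-1,1\}^N$ with

$$p[y(t+1)\mid y(t)]=\prod_i\frac{e^{y_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g_i(t)=h_i+\sum_jJ_{ij}y_j(t).$$

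All transitions have positive probability, and we always consider the unique stationary process. Its graph has an edge $j\to i$ when $J_{ij}\ne0$. A *schedule* selects $M(t)$ spins at time $t$, and the *record* lists their values. A correlation function of order $k$ is the mean of a product of $k$ spins taken at arbitrary times.

**Theorem 1.** *For all integers $M,m\ge1$ and all $\varepsilon>0$ there are a size $N$, fields $h$ and matrices $J^H$, indexed by $H\in\{0,1\}^{m\times m}$, with the following properties.*

1. *There are $m$ leader spins and $m$ disjoint groups of follower spins. The coupling from leader $c$ to each member of group $b$ is $a_cH_{bc}$, with $a_c>0$. No other coupling depends on $H$.*
2. *Every spin satisfies $\sum_j(J^H_{ij})^2\le\varepsilon^2$ and $|h_i|\le\varepsilon$.*
3. *One complete configuration $y(t)$ determines $H$ with probability at least $1-\varepsilon$.*
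4. *For every schedule with $M(t)\le M$ at all times, adaptive or not, the law of the record does not depend on $H$.*

In the Gaussian ensemble of [4] the row sums in property 2 are close to $J_1^2$, so $\varepsilon$ plays the role of $J_1$.

**Corollary.** *In this family let $H$ be uniform, and observe spin $i$ at each time independently with probability $p_i$. Any estimator based on $T$ steps finds $H$ with probability at most*

$$2^{-m^2}+\frac{T}{(M+1)!}\Big(\sum_ip_i\Big)^{M+1}.$$

The next two statements locate the difficulty. In both, all $p_i$ equal $p$, and we let $p\to0$ with the two models fixed. Telling the models apart means succeeding with probability $2/3$ under each.

**Theorem 2.** *For every $k\ge2$ there are two models with different graphs and in-degree $O(k^3\log^2k)$ whose correlation functions of order at most $k$ agree at all delays. Telling them apart requires $T=\Omega(p^{-(k+1)})$.*

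**Proposition 3.** *Two distinct models on the same spins can be told apart with $T=O(p^{-2})$ if both have symmetric couplings. They can be told apart with $T=O(p^{-(d+1)})$ if one of them has in-degree at most $d$, where $d\ge1$.*

Theorem 2 does not assume weak couplings. Proposition 3 follows from standard convexity arguments and is included for comparison. If $\kappa(d)$ is the infimum of the exponents that work for all pairs of in-degree at most $d$, the two statements give

$$d^{1/3-o(1)}\le\kappa(d)\le d+1 .$$

We now build the networks, describing each spin by the bit $(1+y_i)/2$. The spins are arranged in a ring of layers, each reading only the previous one. An integer $K$ will bound the number of spins observed during one passage around the ring.

Three consecutive layers hold the *controls* $x\in\{0,1\}^n$, the *relays* $z\in\{0,1\}^q$ and the *followers* $v_{bj}$, with $b\le m$ and $j\le R$. The first $m$ relays are the leaders. We set

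$$\Pr(z_c=1\mid x)=F_c(x)=\frac{\theta Z_c(x)}{1+\theta Z_c(x)},\qquad Z_c(x)=\prod_i\lambda_{ci}^{x_i},$$

and $\Pr(v_{bj}=1\mid z)=G_b^H(z)$, where

$$\frac{G_b^H(z)}{1-G_b^H(z)}=Y_b(z)\prod_{c\le m}e^{2a_cH_{bc}(2z_c-1)},\qquad Y_b(z)=\prod_{c>m}\gamma_{bc}^{z_c},\qquad a_c=3^ca .$$

These are Kinetic Ising updates. Their couplings and fields tend to zero as $\theta,\lambda_{ci},\gamma_{bc}\to1$ and $a\to0$.

The controls will have the form $x=\xi+e$ modulo 2, where the $e_i$ are Bernoulli$(1/4)$, independent of each other and of $\xi$. A suitable law for $\xi$ conceals $H$, even from an observer who knows some of the noise bits.

**Lemma 1 (compensation).** *Given $K$ and $m$, there are $n$, $q$ and rational parameters $\theta,\lambda,\gamma$ arbitrarily close to 1 with the following property. For every sufficiently small $a>0$ with $e^{2a}$ rational, there are strictly positive rational laws $\mu_H$ such that, when $\xi\sim\mu_H$ in model $H$, the law of*

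$$(\xi_I,\ e_I,\ z_S,\ v_E),\qquad |I|,|S|,|E|\le K,\tag{1}$$

*does not depend on $H$. For $m=1$ and $K\ge2$ one can take $n,q=O(K^3\log^2K)$.*

The rest of the ring has to produce $\xi\sim\mu_H$ with couplings that do not depend on $H$. It does so by reading the followers. Let $u_{bj}$ be $v_{bj}$ flipped independently with probability $1/4$. Given $z$, these bits are independent with means $s_b=\frac14+\frac12G_b^H(z)$.

**Lemma 2 (exact measurement).** *For small $a$ and all large $R$ there is a map $\Psi$ from $\{0,1\}^{m\times R}$ to rational probability laws on $\{0,1\}^n$ such that*

$$\mathbb E[\Psi(u)\mid z]=\mu_H\quad\text{for every }H\text{ and }z .$$

*The identity remains true if any $K$ or fewer entries of $u$ are overwritten by fixed values.*

We take $R>K$ and let $D$ be a common denominator of the probabilities in all the laws $\Psi(u)$. Attach to each follower an independent integer $\omega_{bj}$, written with a fixed number of bits. Its law is chosen so that every bit string has positive probability and the residue modulo $D$ is uniform. Let $U$ collect all the bits of the words $(u_{bj},\omega_{bj})$, and let $\Lambda$ be their number.

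There is then a deterministic map $\Phi(U)\in\{0,1\}^n$, depending only on $u$ and on $\sum\omega_{bj}\bmod D$, that has law $\Psi(u)$ when this residue is uniform. We evaluate it with the following components.

**Lemma 3 (boxes).** *Every strictly positive transition kernel from a finite set of input bits to a finite set of output bits is realized exactly by a layered feed-forward Kinetic Ising network, called a box. One may require either*

- *(A) six layers, with $\sum_jJ_{ij}^2\le\varepsilon^2$ and $|h_i|\le\varepsilon$ for all its spins, or*
- *(B) in-degree at most two, with any sufficiently large number of layers.*

The boxes form three stages of equal depth. Sums of bits are taken modulo 2.

*Sharing.* The box of follower $(b,j)$ reads $v_{bj}$ and draws the word $(u_{bj},\omega_{bj})$. For each bit of the word it outputs $2K+1$ *shares*, uniform subject to summing to that bit.

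Let $\mathcal A=\{1,\dots,2K+1\}^\Lambda$. For $\alpha\in\mathcal A$, let $U^\alpha$ be the string formed by share number $\alpha_\ell$ of each bit $\ell$. Then

$$\Phi_i(U)=\sum_{\alpha\in\mathcal A}\Phi_i(U^\alpha).\tag{2}$$

Indeed, $\Phi_i$ is a multilinear polynomial over $\mathbb F_2$. For a monomial of degree $r$, the right side equals the left side times the odd number $(2K+1)^{\Lambda-r}$.

The output layer of this stage also contains *pads* $w_{i,\{\alpha,\alpha'\}}$, one for each $i\le n$ and each pair $\alpha\ne\alpha'$. They are spins with no inputs and no field.

*Evaluation.* Box $(i,\alpha)$ reads $U^\alpha$ and the pads with index $i$ incident to $\alpha$. It outputs

$$o_{i\alpha}=\Phi_i(U^\alpha)+\sum_{\alpha'\ne\alpha}w_{i,\{\alpha,\alpha'\}}+\nu_{i\alpha}.$$

*Summation.* Box $i$ reads all the $o_{i\alpha}$ and outputs the next control

$$x_i^+=\sum_\alpha o_{i\alpha}+\nu_i .$$

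The $\nu$ are independent noise bits with a common mean $\eta$, fixed by $(1-2\eta)^{|\mathcal A|+1}=1/2$. All three kernels are strictly positive, so Lemma 3 applies. Each pad occurs twice in the sum, and Eq. (2) gives

$$x^+=\xi^++e^+,\qquad \xi^+=\Phi(U),\qquad e_i^+=\nu_i+\sum_\alpha\nu_{i\alpha}\sim\text{Bernoulli}(1/4).$$

The choices are made in the following order.

> **Construction**
> - Fix $K$ and $m$. Choose $\theta,\lambda,\gamma$, then $a$ and the laws $\mu_H$, by Lemma 1.
> - Choose $R$ and $\Psi$ by Lemma 2, and then $\Phi$.
> - Realize the three stages by Lemma 3, using the same boxes for every $H$.
> - Close the ring: controls → relays → followers → sharing → evaluation → summation. The outputs of the last stage are the controls.

Let $P$ be the number of layers. With boxes of type (A), $P=20$.

## III. Tests on the construction

We examine the networks under five conditions, each by an exact argument:

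0. complete observations;
1. a bounded number of observations per step;
2. independent observations with heterogeneous $p_i$;
3. bounded in-degree;
4. symmetric couplings, for comparison.

For Theorem 1 we take $K=20M$ and boxes of type (A). Properties 1 and 2 then hold by construction, once $\theta,\lambda,\gamma$ are close enough to 1 and $a$ is small.

### Test 0: complete observations

Let $\Sigma_H$ be the finite set of vectors $(s_1,\dots,s_m)$ obtained in model $H$ as $z$ varies. For small $a$ these sets are disjoint. To see this, note that the field on group $b$ is

$$\tfrac12\log Y_b(z)+a\sum_{c\le m}3^cH_{bc}(2z_c-1).$$

The first term takes finitely many values, so for small $a$ the field determines the second term. By uniqueness of balanced ternary expansions, that term determines row $b$ of $H$.

Given the preceding relays, the followers in a group are independent and identically distributed. For large $R$, their empirical frequencies therefore identify $H$ with probability at least $1-\varepsilon$. This is property 3.

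### Test 1: a bounded number of observations per step

Group the points $(i,t)$ into $P$ *waves* according to the value of $t-\mathrm{layer}(i)$ modulo $P$. From a deterministic initial state the waves evolve independently, so they are also independent in the stationary limit. Cut each wave into *rounds*, running from the relay layer to the next control layer. A round lasts $P$ steps and contains each spin once.

**Lemma 4.** *If a deterministic schedule contains at most $K$ points of every round, the law of the record does not depend on $H$.*

*Proof.* It suffices to treat one wave. In a given round define four sets, each of size at most $K$:

- $S$ contains the observed relays.
- $E$ contains the followers that are observed, or whose sharing box contains an observed spin.
- $I$ contains the indices $i$ of the pads, evaluation boxes and summation boxes in which a spin is observed.
- $\mathcal B\subset\mathcal A$ contains the indices $\alpha$ of those evaluation boxes, and one endpoint of each observed pad.

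We give the observer more than was requested. Let $W$ consist of $v_E$, all outputs of the sharing boxes in $E$, and the strings $U^\alpha$ for $\alpha\in\mathcal B$. For $i\in I$, let $V_i$ consist of all the $o_{i\alpha}$, all noise bits with index $i$, and the pads with index $i$ incident to $\mathcal B$.

Then $(W,V_I)$ determines the inputs and outputs of every box containing an observed spin. Conditionally on all spins outside the interiors of the boxes, the interiors are independent. The law of each depends only on its own inputs and outputs, and not on $H$. So it is enough to study $(z_S,W,V_I)$. We condition throughout on the previous rounds and make three observations.

*(a) Given $z$ and $v_E$, the law of $W$ depends only on $v_E$.* This is clear for the boxes in $E$. For any other box, $W$ contains at most $K$ of the $2K+1$ shares of each bit. These shares are independent fair bits, jointly independent of $z$, of $U$ and of the rest of $W$.

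*(b) Given $z$ and $W$, the vector $\xi^+$ has law $\mu_H$, and $e^+$ is independent noise.* By the argument in (a), the conditioning fixes the words of the followers in $E$. It leaves the other words independent, with their original laws given $z$. At least one follower lies outside $E$, so $\sum\omega_{bj}\bmod D$ is uniform and independent of $u$. Hence $\xi^+$ has law $\mathbb E\,\Psi(u)$ with at most $K$ entries of $u$ fixed. By Lemma 2 this is $\mu_H$.

*(c) Given $z$, $W$, all the shares and $e^+$, the law of $V_I$ depends only on $(W,\xi_I^+,e_I^+)$.* Different indices $i$ use independent pads and noise, so fix $i\in I$. Draw its noise bits conditionally on their sum $e_i^+$, and draw the pads incident to $\mathcal B$. Together with $W$, these determine $o_{i\alpha}$ for $\alpha\in\mathcal B$.

The remaining pads are the edges of the complete graph on $\mathcal A\setminus\mathcal B$. This graph is connected, so their contribution is uniform on the vectors of sum zero. Thus $(o_{i\alpha})_{\alpha\notin\mathcal B}$ is uniform subject to its sum, which by Eq. (2) is

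$$\xi_i^++\sum_{\alpha\in\mathcal A}\nu_{i\alpha}+\sum_{\alpha\in\mathcal B}o_{i\alpha}.$$

The kernels in (a) and (c) do not involve $H$, and the next round depends on this one only through $\xi^++e^+$. Now form one tuple as in Eq. (1) for each round. Take $(\xi_I,e_I)$ from the end of that round and $(z_S,v_E)$ from the start of the next. By (b) these tuples are independent, and by Lemma 1 their laws do not depend on $H$. By (a) and (c), the record is obtained from them by a randomization that is the same for all $H$. ∎

If $M(t)\le M$, each round contains at most $20M=K$ observed points. This proves property 4 for deterministic schedules. Under a deterministic adaptive rule, the probability of a finite transcript equals the probability of its values under the fixed schedule that the transcript specifies. Randomized rules follow by conditioning on their randomness. Theorem 1 is proved. ∎

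### Test 2: heterogeneous $p_i$

At any one time,

$$\Pr(M(t)>M)\le\sum_{|A|=M+1}\ \prod_{i\in A}p_i\le\frac{(\sum_ip_i)^{M+1}}{(M+1)!}.$$

The schedule is independent of the spins. Conditionally on any schedule that never exceeds $M$, the record is independent of $H$, so an estimator succeeds with probability $2^{-m^2}$. A union bound over the $T$ steps proves the Corollary. ∎

### Test 3: dependency on the in-degree

Take $m=1$, $K=k$ and boxes of type (B). Relays have in-degree at most $n$, followers at most $q$, and all other spins at most two. By Lemma 1 the maximum is $O(k^3\log^2k)$. Lemma 4 applies to any set of at most $k$ points, so the models $H=0$ and $H=1$ share all correlation functions of order at most $k$.

At most $T+P$ rounds meet a window of length $T$. Each contains more than $k$ observed points with probability at most $(Np)^{k+1}$. The average success probability of any test is therefore at most $\frac12+(T+P)(Np)^{k+1}$, which proves Theorem 2. ∎

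For the upper bound, suppose that $(J,h)$ has in-degree at most $d$ and that $(J',h')$ has the same correlation functions up to order $d+1$. For $\phi=1$ and $\phi=y_j(t)$, the identity

$$\mathbb E\big[(y_i(t+1)-\tanh g_i(t))\,\phi\big]=0$$

involves only such correlations, so it also holds in the second model. Hence $\mathbb E'[(\tanh g_i'-\tanh g_i)\phi]=0$ for every affine function $\phi$ of $y(t)$. Taking $\phi=g_i'-g_i$ forces $g_i'=g_i$, since $\tanh$ is strictly increasing and the stationary law has full support. Distinct models must therefore differ in a correlation function of some order $r\le d+1$.

Estimate that function by averaging the corresponding product over time shifts, with weight $p^{-r}$ when all its factors are observed and weight zero otherwise. The estimate is unbiased. Boundedly many shifts overlap a given one, and each contributes a covariance $O(p^{-r})$. The other covariances are summable, because the chain mixes geometrically. The variance is $O(1/(Tp^r))$, so Chebyshev's inequality gives a test with $T=O(p^{-r})$.

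### Test 4: impact of symmetry

For symmetric $J$, the stationary law of two consecutive configurations $(y,y^+)$ is proportional to $\exp(y^+\!\cdot Jy+h\cdot y+h\cdot y^+)$ [17]. The symmetrized relative entropy between two such laws is

$$\sum_{ij}(J-J')_{ij}(\mathbb E-\mathbb E')[y_i^+y_j]+2\sum_i(h-h')_i(\mathbb E-\mathbb E')[y_i].$$

It vanishes if the correlations of order at most two agree, and the models then coincide. The estimator of Test 3 applies with $r\le2$, completing the proof of Proposition 3. ∎

## IV. Conclusions

The reconstruction from sparse observations reported in [4] cannot be extended to all Kinetic Ising Models by any algorithm. No fixed number of spins per time step guarantees that the graph is identifiable, and no fixed power of $1/p$ bounds the required duration. Symmetry had little effect in those simulations, but in the worst case it separates an exponent of at most two from an unbounded one.

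The examples do not contradict the simulations. They are finely tuned, the individual couplings $a_c$ are small, and we have not tracked the very rapid growth of $N$ with $M$. Their weak coupling is measured by Euclidean row norms, and their $\ell_1$ row norms may be large. It remains open whether $N$ can be polynomial in $M$, and whether $\kappa(d)$ grows linearly.

## Appendix A: Compensation

Let $\mathcal P_K$ be the multilinear polynomials of degree at most $K$. Let $\mathcal L_K$ be the span of the linear operators, on functions of $x$, that act on at most $K$ coordinates and as the identity on the others. For an integer vector $r$ write $Z^r=\prod_cZ_c^{r_c}$ and $|r|=\sum_cr_c$. Note that every $L\in\mathcal L_K$ maps $Z^r$ into $Z^r\mathcal P_K$.

**Lemma A1.** *Suppose $n\ge(2K+1)\,q\,\lceil\log_2(\rho+1)\rceil$. For $\lambda\in(\mathbb C^*)^{q\times n}$ outside a proper algebraic subset, a relation*

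$$\sum_{r\in\{0,\dots,\rho\}^q}\phi_rZ^r=0\ \text{ on }\{0,1\}^n,\qquad \phi_r\in\mathcal P_K,$$

*forces every $\phi_r$ to vanish.*

*Proof.* This is a rank condition, so it suffices to find one $\lambda$. Choose disjoint blocks $B(c,\ell)$ of $2K+1$ coordinates, for $c\le q$ and $1\le\ell\le\lceil\log_2(\rho+1)\rceil$. Let $\lambda_{ci}$ be a fixed primitive $2^\ell$-th root of unity for $i\in B(c,\ell)$, and let it be 1 for all other $i$. Write $Z^r=\prod_i\zeta_i(r)^{x_i}$.

Suppose $\phi_s\ne0$, and let $\prod_{i\in A}x_i$ be one of its monomials of maximal degree. In each block choose $K+1$ coordinates outside $A$. For each chosen $i$, apply to the relation the map

$$f\mapsto f|_{x_i=1}+\zeta_i(s)f|_{x_i=0}.$$

On the remaining coordinates this replaces $\phi_r$ by

$$(\zeta_i(r)+\zeta_i(s))\,\phi_r|_{x_i=0}+\zeta_i(r)\,\partial_i\phi_r .$$

The degree never increases, and it drops when $\zeta_i(r)=-\zeta_i(s)$.

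If $r\ne s$, some difference $r_c-s_c$ is an odd multiple of $2^{\ell-1}$, with $\ell$ in the stated range. The $K+1$ operations in $B(c,\ell)$ then annihilate the term $r$. For $r=s$, each operation multiplies the coefficient of the chosen monomial by $2\zeta_i(s)\ne0$. Exactly one term survives, which is a contradiction. ∎

Write $F_A=\prod_{c\in A}F_c$.

**Lemma A2.** *Suppose the inequality of Lemma A1 holds with $\rho=q+(n+1)^K$. There are rational $(\theta,\lambda)$ arbitrarily close to 1 for which a relation*

$$\phi+\sum_{A\ne\emptyset}L_AF_A=0,\qquad \phi\in\mathcal P_K,\quad L_A\in\mathcal L_K,$$

*forces $\phi=0$ and every $L_A=0$.*

*Proof.* The relevant minors are rational functions of $(\theta,\lambda)$, so again one complex choice suffices. Fix $\lambda$ as in Lemma A1, with each $Z_c$ injective on the cube. If the claim failed for every $\theta$, there would be a relation in which $\phi$ and the $L_A$ are polynomials in $\theta$, not all zero at $\theta=0$. Each $F_A$ vanishes at $\theta=0$, and hence so does $\phi$. Thus some $L_{A_0}$ has a nonzero constant term $L$.

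Insert the expansion

$$F_A=(-1)^{|A|}\sum_{\operatorname{supp}r=A}(-\theta)^{|r|}Z^r .$$

For $k\le\rho$, the coefficient of $\theta^k$ in the relation contains one term in $Z^r\mathcal P_K$ for each $r$ with $|r|\le k$. By Lemma A1 these terms vanish separately. Taking $k=|r|$ gives $LZ^r=0$ whenever $r$ has support $A_0$ and $|r|\le\rho$.

Fix $c\in A_0$ and a point $x$. In terms of the matrix of $L$, we obtain

$$\sum_{x'}L(x,x')\Big(\prod_{c'\in A_0}Z_{c'}(x')\Big)Z_c(x')^k=0,\qquad 0\le k<(n+1)^K .$$

Only points $x'$ within Hamming distance $K$ of $x$ contribute, and there are at most $(n+1)^K$ of them. Their values $Z_c(x')$ are distinct, so this Vandermonde system gives $L(x,\cdot)=0$. Hence $L=0$, a contradiction. ∎

*Proof of Lemma 1.* Take $q=m+(2K+1)m\lceil\log_2(K+1)\rceil$, and take $n$ large enough for Lemma A2. This is possible because $\log(\rho+1)$ grows only logarithmically in $n$. For $m=1$ we have $q=O(K\log K)$, and $n=O(K^3\log^2K)$ suffices.

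Consider the functions

$$\psi^H_{S,j}(z)=\prod_{c\in S}z_c\prod_bG_b^H(z)^{j_b},\qquad |S|\le K,\quad j\in\{0,\dots,K\}^m .$$

Write $\psi_{S,j}$ for their common value at $a=0$. These are linearly independent for generic $\gamma$. Indeed, fix the leaders and multiply a relation by $\prod_b(1+Y_b)^K$. The products $\prod_bY_b^{j_b}(1+Y_b)^{K-j_b}$ form a basis of the polynomials of degree at most $K$ in each $Y_b$. Lemma A1 therefore applies, with $m$ exponentials, $\rho=K$ and the $q-m$ remaining relays as variables. Choose such a $\gamma$ rational and close to 1.

Let $\mathcal R\psi(x)=\mathbb E[\psi(z)\mid x]$, so that $\mathcal R\prod_{c\in A}z_c=F_A$. Suppose that

$$\phi+\sum_{(S,j)\ne(\emptyset,0)}L_{S,j}\,\mathcal R\psi_{S,j}=0,\qquad \phi\in\mathcal P_K,\quad L_{S,j}\in\mathcal L_K.\tag{3}$$

Expand $\psi_{S,j}=\sum_A\hat\psi_{S,j}(A)\prod_{c\in A}z_c$. The constant terms contribute an element of $\mathcal P_K$, so Lemma A2 gives $\sum_{S,j}\hat\psi_{S,j}(A)L_{S,j}=0$ for every $A\ne\emptyset$. The $\psi_{S,j}$ occurring in Eq. (3) are independent modulo constants. Hence all $L_{S,j}$ vanish, and so does $\phi$.

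Let $\pi$ be the uniform law of $x$. We look for a signed measure $\pi_H$ that agrees with $\pi$ on $\mathcal P_K$ and satisfies

$$\pi_H\big(L\,\mathcal R\psi^H_{S,j}\big)=\pi\big(L\,\mathcal R\psi_{S,j}\big)\quad\text{for all }L\in\mathcal L_K\text{ and all }S,j.\tag{4}$$

The equations with $(S,j)=(\emptyset,0)$ follow from agreement on $\mathcal P_K$. Write the others in rational bases of $\mathcal L_K$ and $\mathcal P_K$. At $a=0$ the system is solved by $\pi$, and it has full row rank because Eq. (3) has only the trivial solution.

Solve for the unknowns of one nonsingular square submatrix, keeping the others at their values under $\pi$. This gives solutions $\pi_H\to\pi$ as $a\to0$, which are rational when $e^{2a}$ is rational.

Let $\mathcal N$ be the operator that flips each bit with probability $1/4$. It has a rational inverse and preserves $\pi$. For small $a$, the measure $\mu_H=\pi_H\mathcal N^{-1}$ is therefore a strictly positive rational law, and $\xi\sim\mu_H$ gives $x\sim\pi_H$.

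Finally, the law of the tuple in Eq. (1) is determined by the expectations

$$\mathbb E\big[\mathbf 1\{\xi_I=\xi^*,\,e_I=e^*\}\,f(x)\big],\qquad f=\mathcal R\psi^H_{S',j},$$

where $S'\subset S$ and $j_b$ counts the members of group $b$ in a subset of $E$. Define

$$L_0f(x)=\Pr(e_I=e^*)\,\mathbf 1\{x_I=\xi^*\}\,f(\xi^*+e^*,x_{I^c}).$$

Writing $\mathcal N_I$ for the noise on the coordinates in $I$, the expectation equals $\mu_H(\mathcal N_{I^c}L_0f)=\pi_H(\mathcal N_I^{-1}L_0f)$. The operator $\mathcal N_I^{-1}L_0$ belongs to $\mathcal L_K$, so by Eq. (4) this value does not depend on $H$. ∎

## Appendix B: Exact measurement and exact boxes

*Proof of Lemma 2.* The sets $\Sigma_H\subset(0,1)^m$ are finite and consist of rational points. By the first paragraph of Test 0 they are disjoint. Choose a smooth map from $[0,1]^m$ to the convex hull of the $\mu_H$ that equals $\mu_H$ near every point of $\Sigma_H$.

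Approximate all but one of its coordinates in $C^K$ by polynomials with rational coefficients. Restore the values and the derivatives up to order $K$ on $\bigcup_H\Sigma_H$ by Hermite interpolation. The correction is rational and tends to zero with the approximation error. Define the last coordinate by normalization.

We obtain a rational polynomial map $Q$ whose values on $[0,1]^m$ are strictly positive laws. On $\Sigma_H$ it equals $\mu_H$, and its derivatives of orders $1$ to $K$ vanish there.

Define $\Psi$ by replacing, in each monomial of $Q$, the factor $s_b^\ell$ with the average of all products of $\ell$ distinct variables among $u_{b1},\dots,u_{bR}$. On binary inputs this average is $(R^{-1}\sum_ju_{bj})^\ell+O(1/R)$. So $\Psi(u)$ is a rational probability law for all large $R$.

The polynomial $\Psi$ is affine in each variable and symmetric within groups. It equals $Q(s)$ on the diagonal $u_{bj}=s_b$. On that diagonal, its mixed derivative in $k_b$ distinct variables of each group $b$ is

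$$\frac{\partial_1^{k_1}\cdots\partial_m^{k_m}Q(s)}{\prod_bR(R-1)\cdots(R-k_b+1)}.$$

This vanishes for $s\in\Sigma_H$ and $1\le\sum_bk_b\le K$.

By independence, taking the expectation of $\Psi$ replaces each entry that was not overwritten by its mean $s_b$. Taylor expansion in the overwritten entries then leaves only $Q(s)=\mu_H$. ∎

*Proof of Lemma 3.* List the possible output strings. For each input string, and each output string except the last, take an independent biased coin. Given the input, return the first output whose coin succeeds, or the last output if none does.

The vector $\beta$ of success probabilities parametrizes the strictly positive kernels homeomorphically by an open cube. Let $\beta^*$ correspond to the desired kernel, and let $B$ be a closed ball around it inside the cube.

The output is a Boolean function of the inputs and the coins. Place the coins and copies of the inputs in the first layer. For (A), evaluate a disjunctive normal form with one AND layer and one OR layer. For (B), use gates with at most two inputs, adding copies to reach the required depth. A coin is a spin with a field and no inputs. Each gate is a threshold function, so a spin with large enough parameters implements it with arbitrarily small error.

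For (A) we also insert a layer before each of the three layers. A coupling $J$ from a spin is replaced by $k$ intermediate spins. Each reads that spin with coupling $\varepsilon$ and is read with coupling $J/(k\tanh\varepsilon)$. A field $h$ is replaced by $k$ spins with field $\varepsilon$ and no inputs, each read with coupling $h/(k\tanh\varepsilon)$. As $k\to\infty$ the resulting local fields converge in probability to the original ones, and the Euclidean norms of the rows of the original spins tend to zero. Both limits are uniform for $\beta\in B$.

In either case we have admissible networks that depend continuously on $\beta\in B$, with kernels uniformly as close as we wish to the ideal ones. Let $\Gamma(\beta)$ be the coin vector corresponding to the actual kernel. Then $\Gamma$ is continuous, and we can make $|\Gamma(\beta)-\beta|$ smaller than the radius of $B$ throughout $B$.

The map $\beta\mapsto\beta^*+\beta-\Gamma(\beta)$ thus sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(\beta)=\beta^*$. ∎

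## References

[1] B. Derrida, E. Gardner and A. Zippelius. An exactly solvable asymmetric neural network model. *Europhys. Lett.* 4, 167, 1987.

[2] M. Mézard and J. Sakellariou. Exact mean-field inference in asymmetric kinetic Ising systems. *J. Stat. Mech.* L07001, 2011.

[3] B. Dunn and Y. Roudi. Learning and inference in a nonequilibrium Ising model with hidden nodes. *Phys. Rev. E* 87, 022127, 2013.

[4] C. Campajola, F. Lillo and D. Tantari. Inference of the Kinetic Ising Model with heterogeneous missing data. arXiv:1809.08843.

[5] D. Soudry, S. Keshri, P. Stinson, M. Oh, G. Iyengar and L. Paninski. A shotgun sampling solution for the common input problem in neural connectivity inference. arXiv:1309.3724.

[6] Q. Simeon. Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator. arXiv:2603.18497.

[7] S. Goel, D. M. Kane and A. R. Klivans. Learning Ising models with independent failures. arXiv:1902.04728.

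[8] B. Mark, G. Raskutti and R. Willett. Estimating network structure from incomplete event data. arXiv:1811.02979.

[9] S. L. Dettmer, H. C. Nguyen and J. Berg. Network inference in the non-equilibrium steady state. arXiv:1607.07715.

[10] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[11] J. Ray Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[12] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

[13] Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[14] D. Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. *J. Cryptology* 1, 65, 1988.

[15] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213, 1994.

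[16] R. M. Neal. Connectionist learning of belief networks. *Artif. Intell.* 56, 71, 1992.

[17] P. Peretto. Collective properties of neural networks: a statistical physics approach. *Biol. Cybern.* 50, 51, 1984.
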